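# Worst-Case Limits of Model Selection in a Unified Formulation for Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

The unified formulation of Ito, Takeda, and Toh lets a user train many convex classification models, refit the bias of each, and keep the best. We study how accurate this procedure can be in the worst case. Inputs lie in the unit ball of $\mathbb R^n$, samples are weighted, and the models use an arbitrary map to $D$ features that is fixed before the data are seen. We compare the smallest training error among all models with the smallest error of a hyperplane through the origin at margin $\gamma$. For every feature map, the worst-case ratio of these errors is exactly that of $C$-SVM with large $C$ and a refitted bias. When $n$ is at least a constant multiple of $\ln D$, every feature map admits a single dataset with margin error $O(\gamma\ln D)$ on which all models have error $1/2$. If also $D\ge(n/\gamma)^4$ and $\gamma$ is small, the best ratio over feature maps is $\Theta(\max\{1,1/(\gamma\ln D)\})$. It becomes $\Theta(\max\{1,1/(\gamma\ln^2D)\})$ when the margin violations are confined to one class. For narrower families of models, we extend the first lower bound to random samples, inexact solutions, and kernels.

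**Keywords:** binary classification, model selection, convex surrogate loss, feature map, lower bound

## 1. Introduction

A binary classifier is usually trained by minimizing a convex loss, and the loss that works best depends on the dataset. Ito et al. (2017) therefore placed $C$-SVM, $\ell_2$-SVM, $\nu$-SVM, logistic regression, distance weighted discrimination (DWD), MM-FDA, and MM-MPM in one formulation, and gave one algorithm for all of them. Their procedure computes a weight vector from the convex problem, chooses the bias that minimizes the training error, and compares the resulting classifiers. It can also be applied after a nonlinear feature map. Our goal is to find out how far this approach can go if the models and the features are chosen as well as possible.

The standard benchmark for this question is the smallest fraction of samples that a hyperplane fails to classify with margin $\gamma$. The *ratio* of a method is its error divided by this fraction, in the worst case over datasets. Without a feature map, each fixed convex loss has ratio $\Omega(1/\gamma)$ (Long and Servedio, 2011; Ben-David et al., 2012), and Ben-David et al. showed that the hinge loss is optimal within a factor of two. The ratio $O(1/(\gamma\sqrt{\ln(1/\gamma)}))$ is achievable in polynomial time (Long and Servedio, 2011; Birnbaum and Shalev-Shwartz, 2012).

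The closest earlier work is that of Daniely et al. (2014). They proved the lower bound $\Omega(1/(\gamma\,\mathrm{polylog}(1/\gamma)))$ for efficient kernel methods, and the weaker bound $\Omega(1/(\sqrt\gamma\,\mathrm{polylog}(1/\gamma)))$ for feature maps of polynomial dimension. These lower bounds fix one loss that is a sum over samples, and they keep the bias which that loss produces. They do not cover the procedure of Ito et al., which uses non-separable losses, selects the loss after seeing the data, and replaces the bias.

In this paper, we first show that for every feature map, selecting the best model in hindsight has exactly the same ratio as $C$-SVM with large $C$ and a refitted bias (Theorem 3). We then prove that every map from the unit ball of $\mathbb R^n$ to $D$ features has ratio $\Omega(1/(\gamma\ln D))$, provided that $n$ is at least a constant multiple of $\ln D$ (Theorem 8). One dataset defeats all models at once. A matching feature map exists when $D\ge(n/\gamma)^4$ and $\gamma$ is small (Theorem 11). For $D$ polynomial in $1/\gamma$ in this range, the answer is thus $\Theta(1/(\gamma\ln(1/\gamma)))$, which settles the powers of both $\gamma$ and the logarithm. If the reference hyperplane violates the margin in one class only, $\ln D$ is replaced by $\ln^2D$ in both bounds.

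Several of our tools come from earlier work. Rifkin et al. (1999) characterized the data on which an SVM returns the zero vector. Klivans and Sherstov (2010) used approximate rank to limit learning with arbitrary features. Averaging a matrix of small nuclear norm to obtain a polynomial of low degree is the method of Razborov (2003), and Daniely et al. (2014) used spherical harmonics for a similar purpose. In the one-sided case the relevant matrix has unbounded entries, so its rank does not control its nuclear norm. We overcome this with a scaling that leaves most rows and columns unchanged.

Section 2 fixes the setting. Section 3 computes the ratio of a given feature map. Section 4 proves the lower bounds, and Section 5 constructs feature maps that attain them. Section 6 treats sampling, inexact solutions, and kernels.

## 2. Preliminaries

Here we define the models and the performance measure, and list the classical results that we use.

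### 2.1 Datasets and Margin Error

Let $\mathcal X$ be the closed unit ball of $\mathbb R^n$ and let $\gamma\in(0,1]$. A *dataset* $S$ consists of samples $(x_i,y_i)\in\mathcal X\times\{+1,-1\}$, $i=1,\dots,m$, with weights $p_i>0$ that sum to one. Both labels must occur. We also regard $S$ as a probability distribution.

For a unit vector $u$, let $v_u(x,y)=1$ if $y\,u^\top x<\gamma$, and $v_u(x,y)=0$ otherwise. The *margin error* is
$$\mathrm{err}_\gamma(S)=\min_{\|u\|=1}\sum_ip_i\,v_u(x_i,y_i).$$
The *one-sided margin error* $\mathrm{err}^+_\gamma(S)$ is the same minimum over those $u$ for which $v_u$ vanishes on all negative samples. It is $+\infty$ if there is no such $u$.

### 2.2 Classification Models

Let $\phi:\mathcal X\to\mathbb R^D$ be any map, and let $\mathcal H$ be the space of functions $h(x)=w^\top\phi(x)-b$. A model is a problem
$$\min_{w,b}\ \mathcal L(z)+\mathcal R(w),\qquad z_i=y_i\big(w^\top\phi(x_i)-b\big),\tag{1}$$
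where $\mathcal L:\mathbb R^m\to\mathbb R$ is convex and $\mathcal R(w)>\mathcal R(0)=0$ for $w\ne0$. The standard regularizer is $\mathcal R(w)=\|w\|^2/(2C)$.

Some restriction on $\mathcal L$ is necessary, since a loss chosen after seeing $S$ could otherwise ignore exactly the outliers. Let $\bar z$ be obtained by replacing each $z_i$ with the weighted mean of $z$ over the class of sample $i$. We call the model *admissible* if
$$\mathcal L(\bar z)\le\mathcal L(z)\quad\text{for all }z.$$
The following losses are admissible. For the third this is immediate, and for the others it follows from Jensen's inequality.

- $\sum_ip_i\ell_{y_i}(z_i)$ with convex $\ell_{\pm1}$. This includes the losses of $C$-SVM, where $\ell_{\pm1}(z)=(1-z)_+$, and of $\ell_2$-SVM, logistic regression, and DWD, with or without class weights.
- The $\nu$-SVM loss $\min_r\{-r+\nu^{-1}\sum_ip_i(r-z_i)_+\}$, where $\nu\in(0,1]$.
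- The MM-FDA and MM-MPM losses $-m_+-m_-+\kappa(s_+^2+s_-^2)^{1/2}$ and $-m_+-m_-+\kappa(s_++s_-)$, where $m_\pm$ and $s_\pm$ are the class means and standard deviations of $z$.
- For equal weights, every convex loss that is invariant under permutations within the classes.

Ito et al. also use a norm constraint in place of $\mathcal R$. Our lower bounds hold for that form too if a solution of least norm is returned.

Given an optimal $\hat w$, we predict $+1$ if $\hat w^\top\phi(x)>\hat b$ and $-1$ otherwise. As in Ito et al. (2017, Section 4.4.2), the *refitted bias* $\hat b$ minimizes the training error. Let $\mathrm{err}^*(S)$ be the smallest training error obtained in this way from any optimal solution of any admissible model. Define
$$R(\phi,\gamma)=\sup_S\frac{\mathrm{err}^*(S)}{\mathrm{err}_\gamma(S)},\qquad R^+(\phi,\gamma)=\sup_S\frac{\mathrm{err}^*(S)}{\mathrm{err}^+_\gamma(S)},$$
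where $0/0=0$ and $a/0=\infty$ for $a>0$.

### 2.3 Classical Results

Let $q$ be a polynomial of degree at most $k$ with $|q|\le A$ on an interval $I=[t_0,t_1]$. We use three inequalities (see Borwein and Erdélyi, 1995):

- **Bernstein:** $|q'(t)|\le kA/\sqrt{(t-t_0)(t_1-t)}$ in the interior of $I$.
- **Markov:** $|q'|\le2k^2A/|I|$ on $I$.
- **Chebyshev:** $|q|\le A\,T_k(1+2d/|I|)\le A\exp(2k\sqrt{d/|I|})$ at real points within distance $d$ of $I$, where $T_k$ is the Chebyshev polynomial.

Let $\mathbb E_t$ denote expectation over a uniformly random pair of unit vectors $(u,x)$ with $u^\top x=t$. Both marginals are uniform on the sphere. For bounded Borel functions $f,g$ on the sphere, with spherical harmonic components $f_j,g_j$, the Funk–Hecke formula gives
$$\mathbb E_t[f(u)g(x)]=\sum_{j\ge0}G_j(t)\langle f_j,g_j\rangle.\tag{2}$$
Inner products refer to the uniform probability measure. The normalized Gegenbauer polynomial $G_j$ has degree $j$, and for $n\ge3$,
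$$G_j(t)=\mathbb E\big(t+\mathrm i\,\xi\sqrt{1-t^2}\big)^j,\tag{3}$$
where $\xi$ has density proportional to $(1-\xi^2)^{(n-4)/2}$ on $[-1,1]$ (Atkinson and Han, 2012, Chapter 2). In particular, $|G_j|\le1$ on $[-1,1]$. For independent uniform unit vectors and $\delta>0$, we have $\Pr(u^\top x>\delta)\le e^{-n\delta^2/2}$ (Ball, 1997).

Finally, we use the lemma of Johnson and Lindenstrauss (1984). Given $N\ge2$ vectors and $\epsilon\in(0,1)$, there is a linear map into dimension $O(\epsilon^{-2}\ln N)$ that changes each inner product $\langle a,a'\rangle$ among them by at most $\epsilon\|a\|\|a'\|$.

## 3. The Ratio of a Given Feature Map

We show that both ratios are determined by the datasets whose classes have the same mean in feature space.

Call a pair $(P_+,P_-)$ of finitely supported distributions on $\mathcal X$ *matched* if $\mathbb E_{P_+}\phi=\mathbb E_{P_-}\phi$. Given a unit vector $u$, write $v_\pm=\mathbb E_{P_\pm}v_u(x,\pm1)$. Define
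$$\eta(\phi,\gamma)=\inf\frac{v_++v_-}{2},\qquad\eta^+(\phi,\gamma)=\inf\{v_+:v_-=0\},$$
where the infima run over all $u$ and all matched pairs. Concentrating both distributions at $-u$ shows that $\eta(\phi,\gamma)\le1/2$ and $\eta^+(\phi,\gamma)\le1$.

**Lemma 1** *Suppose that the class-conditional distributions of $S$ are matched and that the positive class has weight $\rho\le1/2$. Then every optimal solution of every admissible model has $w=0$, and $\mathrm{err}^*(S)=\rho$.*

**Proof** Let $\mu$ be the common mean. If $(w,b)$ has margin vector $z$, then $(0,b-w^\top\mu)$ has margin vector $\bar z$. For $w\neq0$, the latter point has a strictly smaller objective value. Hence the classifier is constant, and the better constant has error $\rho$. ■

The next lemma gives a dual description of the two infima.

**Lemma 2** *Let $\eta>0$.*

*(a) $\eta(\phi,\gamma)\ge\eta$ if and only if, for every unit vector $u$ and every finite $V\subset\mathcal X$, some $h\in\mathcal H$ satisfies*
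$$y\,h(x)\ge\eta-v_u(x,y)\qquad(x\in V,\ y=\pm1).\tag{4}$$

*(b) $\eta^+(\phi,\gamma)\ge\eta$ if and only if, for every such $u$ and $V$, some $h\in\mathcal H$ satisfies*
$$h(x)\ge\eta-v_u(x,+1)\quad(x\in V),\qquad h(x)\le0\quad(x\in V,\ u^\top x\le-\gamma).\tag{5}$$

**Proof** For a matched pair supported in $V$, we have $\mathbb E_{P_+}h=\mathbb E_{P_-}h$. Thus (4) gives $v_++v_-\ge2\eta$, and (5) gives $v_+\ge\eta$ when $v_-=0$.

Conversely, add $-u$ to $V$. Minimizing $v_++v_-$ over matched pairs on $V$ is then a feasible linear program with $D+2$ equality constraints. Its dual maximizes $a_++a_-$ subject to
$$a_+-w^\top\phi(x)\le v_u(x,+1),\qquad a_-+w^\top\phi(x)\le v_u(x,-1)\qquad(x\in V).\tag{6}$$
In case (a), the optimal value is at least $2\eta$, so $h=w^\top\phi-(a_+-a_-)/2$ satisfies (4). In case (b), restrict $P_-$, and hence the second constraint in (6), to the points with $u^\top x\le-\gamma$. The optimal value is at least $\eta$, so $h=w^\top\phi+a_-$ satisfies (5). ■

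**Theorem 3** *For every feature map $\phi$,*
$$R(\phi,\gamma)=\frac1{2\eta(\phi,\gamma)},\qquad R^+(\phi,\gamma)=\frac1{\eta^+(\phi,\gamma)}.$$
*If the first ratio is finite, then on each dataset $C$-SVM with a refitted bias has error at most $R(\phi,\gamma)\,\mathrm{err}_\gamma(S)$ for all sufficiently large $C$. The analogous statement for the second ratio holds for $C$-SVM with a sufficiently large weight on the negative class.*

**Proof** Lemma 1 with $\rho=1/2$, applied to pairs that approach the infima, gives both lower bounds.

For the first upper bound, let $\eta=\eta(\phi,\gamma)>0$ and let $u$ attain $\mathrm{err}_\gamma(S)$. Take $h$ satisfying (4) on the sample points. The hinge loss of $h/\eta$ at $(x_i,y_i)$ is at most $v_u(x_i,y_i)/\eta$. Hence the $C$-SVM solution $\hat h$ satisfies
$$\sum_ip_i\big(1-y_i\hat h(x_i)\big)_+\le\mathrm{err}_\gamma(S)/\eta+O(1/C).$$
Following Kalai et al. (2008), compare $\hat h$ with a threshold drawn uniformly from $[-1,1]$. Sample $i$ is misclassified with probability at most $(1-y_i\hat h(x_i))_+/2$. The refitted bias does at least as well, so its error is at most $\mathrm{err}_\gamma(S)/(2\eta)+O(1/C)$. The training error takes finitely many values, so the last term can be dropped for large $C$.

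For the second upper bound, let $\eta=\eta^+(\phi,\gamma)>0$, let $u$ attain $\mathrm{err}^+_\gamma(S)<\infty$, and take $h$ satisfying (5). The function $2h/\eta-1$ has hinge loss zero on negative samples and at most $2v_u/\eta$ on positive samples. Multiply the losses of the negative samples by a number $A$ with $Ap_i\ge1$ for all $i$. The solution then satisfies $\hat h\le-1$ on all negative samples, since otherwise a small increase in $b$ would reduce the objective. With threshold $-1$, only positive samples of hinge loss at least $2$ are misclassified. The error is therefore at most $\mathrm{err}^+_\gamma(S)/\eta+O(1/C)$, and we conclude as before. ■

For example, let $\phi(x)=x$ and $\eta=\gamma/(1+\gamma)$. The function $h=u^\top x/(1+\gamma)$ satisfies (4). The distributions $P_\pm$ with mass $1-\eta$ at $\pm\gamma u$ and mass $\eta$ at $\mp u$ are matched. Thus the ratio is exactly $(1+\gamma)/(2\gamma)$.

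## 4. Lower Bounds for All Feature Maps

We arrange the functions from Lemma 2 into a matrix of low rank. We then show that the average entry of such a matrix cannot change quickly with $u^\top x$.

### 4.1 Averaging over the Sphere

Fix a finite Borel partition of the unit sphere into cells of positive measure. A *step kernel* is a function $M(u,x)$ that is constant on each product of two cells. Its rank and its nuclear norm $\|M\|_*$ are those of the associated integral operator on $L^2$ of the uniform probability measure.

**Lemma 4** *Let $n\ge18$ and $1\le k\le n$. Let $M$ be a step kernel and $F(t)=\mathbb E_tM$. Then $|F|\le\|M\|_*$ on $[-1,1]$. On $[-1/2,1/2]$ we have $F=q+r$, where $q$ is a polynomial of degree at most $k$, and both $\sup|r|$ and the Lipschitz constant of $r$ are at most $36e^{-k/4}\|M\|_*$.*

**Proof** Apply (2) to each term of the singular value decomposition of $M$. By the Cauchy–Schwarz inequality, $F=\sum_jc_jG_j$ with $\sum_j|c_j|\le\|M\|_*$. Let $q$ be the sum over $j\le k$. It remains to use the estimate
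$$|G_j(t)|+|G_j'(t)|\le36e^{-k/4}\qquad(j>k,\ |t|\le1/2),\tag{7}$$
which is proved in Appendix A. ■

**Lemma 5** *Let $n\ge18$, $1\le k\le n$, and $0\le\eta\le1$. Let $M$ be a step kernel with $|M|\le1$ and $\|M\|_*\le e^{k/4}/36$. Suppose that $yM(u,x)\ge\eta$ whenever $y\in\{+1,-1\}$ and $y\,u^\top x\ge3\gamma$. Then $\eta\le18k\gamma$.*

**Proof** The claim is trivial for $\gamma>1/12$, so let $\gamma\le1/12$. In Lemma 4, the remainder $r$ is bounded by $1$ and is $1$-Lipschitz. Hence $|q|\le2$ on $[-1/2,1/2]$, and Bernstein's inequality gives $|q'|\le5k$ on $[-1/4,1/4]$. Therefore
$$2\eta\le F(3\gamma)-F(-3\gamma)\le6\gamma(5k+1)\le36k\gamma.\qquad■$$

### 4.2 Kernels Bounded on One Side

Condition (5) gives no upper bound on $h$ on the positive side. To control the nuclear norm, we use a capped version of matrix scaling (Sinkhorn, 1964). It plays a role similar to the normalization of Forster (2002). Unlike in a sign-rank argument, we must also preserve the magnitudes of most entries.

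**Lemma 6** *Let $N\ge0$ be a step kernel and let $B>0$. There are functions $\alpha,\beta$ with values in $(0,1]$, constant on the cells, such that every row mean and every column mean of $\alpha(u)N(u,x)\beta(x)$ is at most $B$. The mean equals $B$ in each row with $\alpha(u)<1$ and each column with $\beta(x)<1$.*

**Proof** For independent uniform $u$ and $x$, maximize
$$B\,\mathbb E\ln\alpha(u)+B\,\mathbb E\ln\beta(x)-\mathbb E[\alpha(u)N(u,x)\beta(x)]$$
over the finitely many values of $\alpha$ and $\beta$ in $(0,1]$. The objective tends to $-\infty$ when any value tends to zero, so a maximizer exists. Its optimality condition is $B/\alpha(u)\ge\mathbb E_x[N(u,x)\beta(x)]$, with equality if $\alpha(u)<1$. The condition for $\beta$ is symmetric. ■

**Lemma 7** *There is an absolute constant $c_1$ with the following property. Let $D\ge2$, $n\ge c_1\ln D$, and $0<\eta\le1$. Let $M$ be a step kernel such that $M+1$ is nonnegative and has rank at most $D+1$. Suppose that $M\le0$ when $u^\top x\le-3\gamma$, and $M\ge\eta$ when $u^\top x\ge3\gamma$. Then*
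$$\eta\le516k^2\gamma,\qquad\text{where }k=\lceil8\ln(864(D+1))\rceil.$$

**Proof** Put $\delta=1/1280$. Choose $c_1$ so that $n\ge k$ and $(D+1)e^{-n\delta^2/2}\le1/8$. We may assume $60k^2\gamma\le1$, since otherwise the claim is trivial. As $k\ge63$, this implies $3\gamma\le\delta$.

*Step 1: scaling.* Apply Lemma 6 to $N=M+1$ with
$$B=\frac{e^{k/4}}{36(D+1)},$$
and let $N'=\alpha N\beta$. A nonnegative kernel whose row and column means are at most $B$ has operator norm at most $B$, by Schur's test. Hence $\|N'\|_*\le(D+1)B=e^{k/4}/36$.

*Step 2: most rows and columns are unchanged.* The function $F_1(t)=\mathbb E_tN'$ takes values in $[0,1]$ for $t\le-\delta$. Write $F_1=q_1+r_1$ as in Lemma 4. Then $|r_1|\le1$, so $|q_1|\le2$ on $[-1/2,-\delta]$. This interval has length at least $2/5$, and Chebyshev's inequality gives
$$|q_1|\le2\exp(2k\sqrt{5\delta})=2e^{k/8}\quad\text{on }[-\delta,\delta].$$
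Thus $F_1(t)\le3e^{k/8}$ for all $t\le\delta$, while $F_1(t)\le(D+1)B$ for every $t$. For independent $u$ and $x$, it follows that
$$\frac{\mathbb E N'}{B}=\frac{\mathbb E F_1(u^\top x)}B\le108(D+1)e^{-k/8}+(D+1)e^{-n\delta^2/2}\le\frac14.$$
Every row with $\alpha<1$ has mean $B$, so $\Pr(\alpha<1)\le1/4$. Likewise $\Pr(\beta<1)\le1/4$. The marginals under $\mathbb E_t$ are uniform, and therefore
$$\mathbb E_t[\alpha(u)\beta(x)]\ge1/2\quad\text{for every }t.\tag{8}$$

*Step 3: the slope at the endpoint.* Let $F(t)=\mathbb E_t[\alpha M\beta]$. Then $-1\le F\le0$ on $I=[-1/2,-3\gamma]$, and $F(3\gamma)\ge\eta/2$ by (8). Since $\alpha M\beta=N'-\alpha\beta$, its nuclear norm is at most $e^{k/4}/36+1$. Lemma 4 gives $F=q+r$, where $|r|\le2$ and $r$ is $2$-Lipschitz.

Hence $|q|\le3$ on $I$, and $|I|\ge2/5$. Markov's inequality gives $|q'|\le15k^2$ on $I$. Chebyshev's inequality, applied to $q'$, gives
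$$|q'|\le15k^2\exp(k\sqrt{60\gamma})\le41k^2\quad\text{on }[-3\gamma,3\gamma].$$
We conclude that $\eta/2\le F(3\gamma)-F(-3\gamma)\le6\gamma(41k^2+2)\le258k^2\gamma$. ■

### 4.3 A Dataset on Which All Models Fail

We can now prove the main lower bound.

**Theorem 8** *There is an absolute constant $c$ such that the following holds. Let $D\ge2$, $n\ge c\ln D$, and $\gamma\in(0,1]$. Every map $\phi:\mathcal X\to\mathbb R^D$ satisfies*
$$\eta(\phi,\gamma)\le c\gamma\ln D,\qquad\eta^+(\phi,\gamma)\le c\gamma\ln^2D.$$
*Moreover, there are datasets with at most $D+2$ weighted samples as follows.*

*(a) One dataset has $\mathrm{err}_\gamma(S)\le c\gamma\ln D$ and $\mathrm{err}^*(S)=1/2$.*

*(b) For each $\rho\in(0,1/2]$, one dataset has $\mathrm{err}_\gamma(S)\le\mathrm{err}^+_\gamma(S)\le c\rho\gamma\ln^2D$ and $\mathrm{err}^*(S)=\rho$.*

**Proof** Let $V$ be a finite subset of the sphere such that every unit vector is within distance $\gamma$ of $V$. Let $\pi$ send each unit vector to a nearest point of $V$, with ties broken in a fixed order. Its cells have positive measure, and $|\pi(u)^\top\pi(x)-u^\top x|\le2\gamma$.

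Suppose that $\eta=\eta(\phi,\gamma)>0$. For each $u\in V$, choose $h_u\in\mathcal H$ satisfying (4) on $V$, and put
$$M(u,x)=h_{\pi(u)}(\pi(x)).\tag{9}$$
By (4), $|M|\le1$, and $yM\ge\eta$ whenever $y\,u^\top x\ge3\gamma$. The rank is at most $\dim\mathcal H\le D+1$ and the Hilbert–Schmidt norm is at most $1$, so $\|M\|_*\le\sqrt{D+1}$. Lemma 5 with $k=\lceil4\ln(36\sqrt{D+1})\rceil$ gives the first inequality.

For the second inequality, let $\eta=\eta^+(\phi,\gamma)>0$ and choose $h_u$ satisfying (5) instead. Since $h_u+1\in\mathcal H$, the kernel (9) satisfies the hypotheses of Lemma 7.

After doubling $c$, both inequalities are met by actual matched pairs. Passing to a basic optimal solution of the linear program in Lemma 2 leaves at most $D+2$ nonzero weights. Give the positive class weight $1/2$ in (a) and weight $\rho$ in (b), and apply Lemma 1. ■

Part (b) shows that a ratio of order at least $1/(\gamma\ln^2D)$ persists at arbitrarily small noise levels.

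**Remark 9** *If $\phi$ takes rational values and $\rho$ is rational, the weights above are rational. Repeating samples then gives datasets with equal weights. Matched pairs remain matched under every affine transformation of the features. Hence the same datasets defeat data-dependent scaling, whitening, and feature selection, as well as any choice among several feature maps of total dimension $D$.*

## 5. Feature Maps That Attain the Bounds

We first construct polynomials whose slopes have the orders allowed by the inequalities of Bernstein and Markov. That one-sided approximation can need quadratically lower degree was used by Kanade and Thaler (2014) for reliable learning.

**Lemma 10** *For every odd $k\ge1$ there are nondecreasing polynomials $p_k$ and $p_k^+$ of degree at most $2k-1$, vanishing at zero, with the following properties.*

*(a) $p_k$ is odd and $p_k(1)\le2$. If $k\gamma\le1$, then $p_k(\gamma/2)\ge0.2k\gamma$.*

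*(b) $p_k^+(-1)\ge-2$. If $k^2\gamma\le1$, then $p_k^+(-\gamma/2)\le-0.08k^2\gamma$.*

*(c) The absolute values of their coefficients sum to at most $9^k$ and $81^k$, respectively.*

**Proof** Define the polynomial $U$ by $T_k(s)=ks\,U(s^2)$. Since $|T_k(\sin\theta)|=|\sin k\theta|$, we have
$$|U(s)|\le\min\{1,1/(k\sqrt s)\}\quad(0<s\le1),\qquad|U(s)|\ge2/\pi\quad(0\le s\le k^{-2}).$$
Put
$$p_k(t)=k\int_0^tU(s^2)^2\,ds,\qquad p_k^+(t)=k^2\int_0^tU(-s)^4\,ds.$$
Integrating the bounds on $U$ gives (a) and (b), because $2/\pi^2>0.2$ and $8/\pi^4>0.08$. By the Chebyshev recurrence, the coefficient sum of $T_k$ is at most $3^k$, so that of $U$ is at most $3^k/k$. This sum is submultiplicative and does not increase under integration, which gives (c). ■

We reduce the dimension of the polynomial features by a random projection, as Lee and Shraibman (2009) do for approximate rank.

**Theorem 11** *There are absolute constants $\gamma_0,c>0$ such that, whenever $\gamma\le\gamma_0$, $D\ge(n/\gamma)^4$, and $n\ge c\ln D$,*
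$$\inf_\phi R(\phi,\gamma)=\Theta\Big(\max\Big\{1,\frac1{\gamma\ln D}\Big\}\Big),\qquad\inf_\phi R^+(\phi,\gamma)=\Theta\Big(\max\Big\{1,\frac1{\gamma\ln^2D}\Big\}\Big).$$
*The infima run over all maps $\phi:\mathcal X\to\mathbb R^D$, and one map attains both orders.*

**Proof** The lower bounds follow from Theorems 3 and 8, together with $\eta(\phi,\gamma)\le1/2$ and $\eta^+(\phi,\gamma)\le1$.

For the upper bounds, let $K=\lfloor(\ln D)/50\rfloor$, which is positive if $\gamma_0$ is small. Let $k_1$ and $k_2$ be the largest odd integers not exceeding $\min\{K,1/\gamma\}$ and $\min\{K,1/\sqrt\gamma\}$, respectively. Take a $\gamma/4$-net in $\mathcal X$ with at most $(9/\gamma)^n$ points, and let $\tilde x$ denote a net point nearest to $x$. Then $|\tilde u^\top\tilde x-u^\top x|\le\gamma/2$.

For a polynomial $q(t)=\sum_{j<2K}a_jt^j$, define
$$\psi(x)=(x^{\otimes j})_{0\le j<2K},\qquad\omega_q(u)=(a_ju^{\otimes j})_{0\le j<2K}.$$
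Then $\langle\omega_q(u),\psi(x)\rangle=q(u^\top x)$ and $\|\psi(x)\|\le\sqrt{2K}$. For $q\in\{p_{k_1},p_{k_2}^+\}$, we have $\|\omega_q(u)\|\le81^K$.

By the Johnson–Lindenstrauss lemma, a linear map $J$ preserves all these inner products between net points within $0.02\gamma$. The required dimension is
$$O\big(K\,81^{2K}\gamma^{-2}n\ln(9/\gamma)\big)=O\big(D^{0.18}\cdot D^{3/4}\ln D\big),$$
which is at most $D$ if $\gamma_0$ is small. Set $\phi(x)=J\psi(\tilde x)$, padded with zeros. For every unit vector $u$, there are now $g,g^+\in\mathcal H$ that are uniformly within $0.02\gamma$ of $p_{k_1}(\tilde u^\top\tilde x)$ and $p^+_{k_2}(\tilde u^\top\tilde x)$, respectively.

By Lemma 10(a), $|g|\le2.02$, and $yg\ge0.18k_1\gamma$ when $y\,u^\top x\ge\gamma$. So $h=g/6$ satisfies (4) with $\eta=0.03k_1\gamma$.

By Lemma 10(b), $g^+\ge-2.02$ everywhere. Also $g^+\le-0.06k_2^2\gamma$ when $u^\top x\le-\gamma$, and $g^+\ge-0.02k_2^2\gamma$ when $u^\top x\ge\gamma$. So $h=(g^++0.06k_2^2\gamma)/4$ satisfies (5) with $\eta=0.01k_2^2\gamma$.

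Since $k_1\gamma=\Theta(\min\{1,\gamma\ln D\})$ and $k_2^2\gamma=\Theta(\min\{1,\gamma\ln^2D\})$, Lemma 2 and Theorem 3 complete the proof. ■

Some lower bound on $n$ is necessary in Theorems 8 and 11. If $D\ge(9/\gamma)^n$, the indicator features of the net cells satisfy (4) with $\eta=1/2$, and so have ratio $1$.

## 6. Sampling, Inexact Solutions, and Kernels

Lemma 1 uses exact equality of the means and exact optimization. For the usual models, the lower bound survives without them. Following Bartlett et al. (2006), call a convex loss $\ell:\mathbb R\to[0,\infty)$ *calibrated* if it is differentiable at zero with $\ell'(0)<0$. The *$\ell$-risk* of $h$ is $\mathbb E_S\,\ell(yh(x))$.

### 6.1 Finite-Dimensional Features

**Theorem 12** *Under the hypotheses of Theorem 8, for every $\theta\in(0,1/4]$ there is a dataset $S$ with $\mathrm{err}_\gamma(S)\le2c\gamma\ln D+\theta$ and the following properties.*

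*(a) For every calibrated $\ell$ there is $\kappa_\ell>0$, depending only on $\ell$, such that the following holds. If the $\ell$-risk of $h\in\mathcal H$ exceeds that of the best constant function by at most $\kappa_\ell\theta$, then predicting $+1$ exactly when $h>0$ has error at least $1/8$.*

*(b) Train on $m$ independent samples from $S$. With probability at least*
$$1-4(D+2)\exp\Big(-\frac{m\theta^2}{72(D+2)^2}\Big),$$
*all solutions of $C$-SVM and $\nu$-SVM, for all $C$ and $\nu$, have $w=0$. Their error on $S$ is then at least $1/3$ for every bias.*

**Proof** Take the matched pair $(P_+,P_-)$ from Theorem 8(a). Let $V$ be the union of its supports, so that $|V|\le D+2$. Let $W$ be the average of $P_+$ and the uniform distribution on $V$. Define $S$ by the class weights $1/3$ (positive) and $2/3$ (negative) and the conditional distributions
$$Q_\pm=(1-\theta)P_\pm+\theta W.\tag{10}$$
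This pair is matched, and $\mathrm{err}_\gamma(S)\le v_++v_-+\theta$.

(a) Put $\ell_1(z)=\ell(z)/3$, $\ell_2(z)=2\ell(-z)/3$, and $\Phi=\ell_1+\ell_2$. The function $\Phi$ is coercive and $\Phi'(0)>0$. It therefore has a minimizer $z_*$, and $\kappa_\ell=(\Phi(0)-\Phi(z_*))/8$ is positive. Choose $s\in\partial\ell_1(z_*)$ with $-s\in\partial\ell_2(z_*)$. The functions
$$A_1(z)=\ell_1(z)-\ell_1(z_*)-s(z-z_*),\qquad A_2(z)=\ell_2(z)-\ell_2(z_*)+s(z-z_*)$$
are nonnegative, and their sum is at least $8\kappa_\ell$ for $z\ge0$. Put $\Delta=\mathbb E_{P_+}\phi-\mathbb E_{P_-}\phi$. Since $Q_\pm\ge\theta P_+/2$,
$$\begin{aligned}\mathbb E_S\,\ell(yh)-\Phi(z_*)&=\mathbb E_{Q_+}A_1(h)+\mathbb E_{Q_-}A_2(h)+s(1-\theta)\,w^\top\Delta\\&\ge4\kappa_\ell\theta\,P_+(h>0)-|s|\,\|w\|\,\|\Delta\|.\end{aligned}\tag{11}$$
Here $\Delta=0$, so the hypothesis gives $P_+(h>0)\le1/2$. The error is then at least $\frac13\cdot\frac34\cdot\frac12=\frac18$.

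(b) Let $\mu_+=Q_+/3$ and $\mu_-=2Q_-/3$, and let $\hat\mu_\pm$ be the corresponding empirical frequencies. Put $\epsilon=\theta/(12(D+2))$, so that $\mu_-\ge4\epsilon$ on $V$. By Hoeffding's inequality, $|\hat\mu_\pm-\mu_\pm|\le\epsilon$ on $V$ with the stated probability. On this event,
$$\lambda=\hat\mu_+-\mu_++\mu_-/2$$
satisfies $0\le\lambda\le3\mu_-/4\le\hat\mu_-$. Since $(Q_+,Q_-)$ is matched, $\sum\lambda h=\sum\hat\mu_+h$ for every $h\in\mathcal H$. In particular, $\lambda$ and $\hat\mu_+$ have the same total mass $\hat\rho>0$.

The empirical hinge risk of any $h$ is at least $\sum\hat\mu_+(1-h)+\sum\lambda(1+h)=2\hat\rho$. The constant $h=-1$ attains this value, so the regularizer forces $w=0$.

For $\nu\le2\hat\rho$, the expression minimized over $r$ in the $\nu$-SVM loss is at least
$$-r+\frac1{2\hat\rho}\Big(\sum\hat\mu_+(r-h)+\sum\lambda(r+h)\Big)=0.$$
The function $h=0$ attains this value, so again $w=0$. For $\nu>2\hat\rho$, taking $h=-r$ and $r\to\infty$ shows that there is no solution. ■

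With $\theta=\gamma\le1/4$, both parts give the ratio $\Omega(1/(\gamma\ln D))$. Part (a) then asks for an optimization accuracy of order $\gamma$, which is finer than Daniely et al. (2014) require. At accuracy of order $\sqrt\gamma$, it still gives $\Omega(1/(\sqrt\gamma+\gamma\ln D))$.

### 6.2 Kernels

In infinite dimensions, a bound on $\|w\|$ takes the place of $D$.

**Theorem 13** *(a) For every calibrated $\ell$ there is a constant $c_\ell$ with the following property. Let $B\ge2$, $\gamma\le1/4$, and $n\ge c_\ell\ln(B/\gamma)$. Let $\phi$ map $\mathcal X$ into the unit ball of a Hilbert space. Then some dataset has $\mathrm{err}_\gamma(S)\le c_\ell\gamma\ln(B/\gamma)$ and satisfies the conclusion of Theorem 12(a) for this $\ell$, with $\theta=\gamma$, for all $h$ with $\|w\|\le B$.*

*(b) For odd $k\le1/\gamma$, let $\phi$ be the feature map of the kernel $(2k)^{-1}\sum_{0\le j<2k}(x^\top x')^j$. For every unit vector $u$ there is $w$ with $\|w\|\le8\cdot9^k/\gamma$ such that, for all $x\in\mathcal X$ and $y=\pm1$,*
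$$\big(1-y\langle w,\phi(x)\rangle\big)_+\le\Big(1+\frac{10}{k\gamma}\Big)v_u(x,y).$$

**Proof** (a) Let $\delta=\min\{1/2,\ \kappa_\ell\gamma/((1+|s|)B)\}$, with $s$ as in (11). Let $V$ be the net from the proof of Theorem 8. Let $2\eta$ be the minimum of
$$v_++v_-+(2/\delta)\|\Delta\|$$
over $u\in V$ and all pairs of distributions on $V$, where $\Delta=\mathbb E_{P_+}\phi-\mathbb E_{P_-}\phi$. Taking $P_+=P_-$ shows that $\eta\le1$. Thus a minimizing pair has $\|\Delta\|\le\delta$ and $v_++v_-\le2\eta$.

By the minimax theorem, for each $u\in V$ the constraints (6) have a solution with $\|w\|\le2/\delta$ and $a_++a_-\ge2\eta$. As in Lemma 2, we obtain $h_u=\langle w_u,\phi\rangle-b_u$ satisfying (4) on $V$. Then $|h_u|\le1$ on $V$, so $|b_u|\le1+2/\delta$. The nuclear norm of a product is at most the product of the Hilbert–Schmidt norms. Hence the kernel (9) satisfies
$$\|M\|_*\le\max_u\|w_u\|+\max_u|b_u|\le5/\delta.$$
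Lemma 5 gives $\eta\le18\gamma\lceil4\ln(180/\delta)\rceil$.

Now form (10) from the minimizing pair with $\theta=\gamma$. Its margin error is at most $2\eta+\gamma$. In (11), $|s|\|w\|\|\Delta\|\le\kappa_\ell\gamma$. So the hypothesis again gives $P_+(h>0)\le1/2$, and the error is at least $1/8$.

(b) The feature map is $\psi/\sqrt{2k}$, with $\psi$ as in the proof of Theorem 11 for $K=k$. Take $w=5\sqrt{2k}\,\omega_{p_k}(u)/(k\gamma)$. Then $\langle w,\phi(x)\rangle=5p_k(u^\top x)/(k\gamma)$, and both claims follow from Lemma 10. ■

For $\gamma^{-2}\le B\le e^{1/\gamma}$ and small $\gamma$, the two parts give the same order $1/(\gamma\ln B)$. Part (b) also has an algorithmic consequence. Take $k$ of order $\ln(1/\gamma)$, so that $B=8\cdot9^k/\gamma$ is polynomial in $1/\gamma$. The hinge risk over $\|w\|\le B$ can be minimized within $\epsilon$, with constant confidence, from $O(B^2/\epsilon^2)$ samples (Bartlett and Mendelson, 2002). This gives a polynomial-time learner with ratio $O(1/(\gamma\ln(1/\gamma)))$ and additive error $\epsilon$. It is the method of Birnbaum and Shalev-Shwartz (2012) with a different polynomial, and it improves their ratio by a factor of order $\sqrt{\ln(1/\gamma)}$.

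## 7. Conclusion

We have shown that adding admissible models to the unified formulation cannot improve its worst-case ratio beyond that of $C$-SVM with a refitted bias. Adding features helps only logarithmically. In the range of Theorem 11, $D$ features improve the ratio by a factor of order $\ln D$, or $\ln^2D$ for one-sided violations, until it becomes constant. These worst-case statements are consistent with the gains from model selection that Ito et al. (2017) observed on benchmark data.

Two questions remain. For very small margin error with violations in both classes, the lower bound of Theorem 8(b) and the upper bound of Theorem 11 differ by a factor $\ln D$. Also, under random sampling we allow a refitted bias only for $C$-SVM and $\nu$-SVM. We do not know whether a single distribution defeats all admissible models in that setting.

## Appendix A. Proof of the Estimate (7)

In (3), put $\zeta=t+\mathrm i\,\xi\sqrt{1-t^2}$ and $\tau=1-\xi^2$. For $|t|\le1/2$,
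$$|\zeta|^2=1-(1-t^2)\tau\le e^{-3\tau/4},\qquad|\partial\zeta/\partial t|^2\le4/3.$$
Let $l=j-1\ge k\ge1$. Differentiating under the expectation gives
$$|G_j(t)|+|G_j'(t)|\le6\,\mathbb E\big[l\,e^{-3l\tau/8}\big]\le18\,\mathbb E\big[\tau^{-1}e^{-k\tau/4}\big],$$
where we used $l\,e^{-l\tau/8}\le3/\tau$. Since $e^{1-\tau}\le1/\tau$ and $k\le n$, the right-hand side is at most $18e^{-k/4}\,\mathbb E\,\tau^{-1-n/4}$.

For $a\ge0$, let $I(a)=\int_{-1}^1(1-\xi^2)^a\,d\xi=\sqrt\pi\,\Gamma(a+1)/\Gamma(a+3/2)$. Log-convexity of $\Gamma$ gives
$$\sqrt{\pi/(a+1)}\le I(a)\le\sqrt{\pi/(a+1/2)}.$$
Hence, for $n\ge18$,
$$\mathbb E\,\tau^{-1-n/4}=\frac{I(n/4-3)}{I(n/2-2)}\le\sqrt{\frac{n/2-1}{n/4-5/2}}\le2,$$
which proves (7).
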